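# When Does ABC Keep a Co-cluster Whole? A Square-Root Limit for Label Attributes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Attributed Bipartite Co-clustering (ABC) maximizes the excess bipartite modularity density (EBMD) while requiring every node to have $\mu$ similar nodes in its co-cluster. EBMD was designed not to merge small co-clusters. We ask when it keeps a large one whole. We consider random bipartite networks with a fixed number of planted co-clusters, each with $s$ nodes per side and expected internal degree $d$, where $\log s\ll d\ll s$. When the attributes are the true labels, the answer depends on $\Lambda=\beta d^2/s$, where $\beta$ is an explicit contrast constant. With high probability, the planted co-clusters are the unique optimum when $\Lambda$ is large, and every optimal co-cluster has a side with $O(\mu+1)$ nodes when $\Lambda$ is small. The transition is sharp at $\Lambda=4$ for $\mu\le1$, and at $\Lambda\sim16/\mu$ when $\mu\to\infty$. For every other $\mu$ we locate it within a factor $16/13$ in $d$. In contrast, for fixed $\mu\ge4$, a sparse similarity graph made of pure noise gives exact recovery in the whole range of $d$. We also prove a deterministic size bound for sparse networks with label attributes and no large hubs.

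## 1 INTRODUCTION

A co-cluster of a bipartite network consists of a group of nodes from each side, such as users and the products they buy. A standard way to find co-clusters is to maximize bipartite modularity [2]. Modularity has a resolution limit [8]: in a large network it merges small groups that are clearly separate.

Kim et al. [12] addressed this with EBMD, which weights each co-cluster by its excess edge density. Their ABC problem maximizes EBMD under a constraint on node attributes: each side of a co-cluster must be connected, with minimum degree at least $\mu$, in a similarity graph. They supported EBMD with a ring of bipartite cliques, where it prefers the individual cliques to merged pairs.

That test concerns merging, and its co-clusters are complete. Large co-clusters are usually sparse. We therefore ask the opposite question: *how dense must a co-cluster be for an optimal ABC solution to keep it whole, and how much do the attributes help?*

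Comparing a few natural partitions gives a misleading answer. Cutting a sparse random co-cluster into two typical halves loses about half of its score, so the co-cluster looks stable. Its real competitor is a tiling by many tiny subgraphs. A planted co-cluster with $s$ nodes per side and internal degree $d$ earns $\Theta(d^2/s)$ per node, whereas a biclique $K_{2,t}$ with large $t$ earns almost $2$ per node. The first challenge is to construct nearly optimal tilings whose tiles respect the similarity constraint. The second is to exclude every other solution, with no restriction on the number or sizes of its co-clusters.

Our contributions are as follows. Items (2) and (3) hold with high probability for a fixed number of equal planted co-clusters, a fixed ratio of outer to inner edge probability, and $\log s\ll d\ll s$.

1. **A deterministic size limit (Theorem 1).** Suppose that nodes are similar exactly when they share a label, the overall density is $o(1/(\mu+1))$, and the product of the maximum degrees of the two sides is $o(|E|)$. Then an optimal co-cluster whose smaller side has average internal degree $d$ has $O((\mu+1)d^2+\mu)$ nodes.
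2. **The threshold (Theorems 2 and 3).** With the true labels as attributes, the optimum passes from tiny pieces to exact recovery at $\Lambda=4$ if $\mu\le1$, and at $\Lambda\sim16/\mu$ if $\mu\to\infty$. For fixed $\mu\ge2$, our two bounds on the critical degree differ by a factor of at most $16/13$. The same holds when all nodes of a side are similar, so $\Lambda=4$ is also the threshold of unconstrained EBMD.
3. **Noise can beat the ground truth (Theorem 4).** For fixed $\mu\ge4$, exact recovery with the true labels needs degree of order $\sqrt s$. With a suitable random similarity graph, degree $d\gg\log s$ suffices.

All results concern exact optima of ABC. They make no claim about the output of the heuristics in [12].

## 2 THEORETICAL ANALYSIS

This section recalls the objects of [12] and proves the deterministic limit.

### 2.1 EBMD and the similarity constraint

Let $G=(U,V,E)$ be a bipartite network with $E\ne\emptyset$ and density $\rho=|E|/(|U||V|)$. A *pair* $c=(c_U,c_V)$ consists of nonempty *sides* $c_U\subseteq U$ and $c_V\subseteq V$. We write $a$ and $b$ for their sizes, $l_c$ for the number of edges between them, and $d_c^U,d_c^V$ for their degree sums in $G$.

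**Definition 1.** *(Score and EBMD [12]).* The density, excess density and score of a pair $c$ are
$$\delta_c=\frac{l_c}{ab},\qquad \chi_c=\delta_c-\rho,\qquad w(c)=\chi_cl_c-\chi_c^2\,\frac{d_c^Ud_c^V}{|E|}.$$
The EBMD of a family $C$ of node-disjoint pairs is $\frac1{|E|}\sum_{c\in C}w(c)$.

**Definition 2.** *(ABC [12]).* Each of $U$ and $V$ carries a simple similarity graph. A side is *feasible* if it induces a connected subgraph of minimum degree at least $\mu$ in that graph. A *solution* is a family of node-disjoint pairs with feasible sides, called its *co-clusters*. ABC asks for a solution of maximum EBMD.

As in [12], a solution need not cover all nodes, and bipartite density is enforced only through the objective. Co-clusters of score zero do not affect EBMD, so we omit them from optimal solutions.

**Definition 3.** *(Label attributes).* A network has label attributes if each node has a label and two nodes of the same side are similar exactly when their labels agree. A side is then feasible exactly when its nodes share a label and number at least $m=\mu+1$.

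With a single label and $\mu=0$, ABC is unconstrained EBMD maximization.

**Example 1.** Let $G$ consist of ten disjoint 12-cycles, with a single label and $\mu=0$. Then $\rho=1/30$, and a whole cycle has score $3.492$. Cutting it into four paths of three nodes gives total score about $7.484$.

### 2.2 A size limit

For a pair $c$, let $\pi_c$ be the largest degree in $c_U$ times the largest degree in $c_V$, divided by $|E|$. Deleting nodes from $c$ cannot increase $\pi_c$.

**Lemma 1.** *Every pair satisfies $w(c)\le\chi_cl_c\le l_c^2/(ab)$. If $\chi_c\ge0$, then $w(c)\ge(1-\pi_c)\chi_cl_c$.*

*Proof.* The upper bounds are immediate. For the lower bound, use $d_c^Ud_c^V/|E|\le\pi_c\,ab$ and $\chi_c\,ab\le l_c$. □

**Theorem 1.** *Let $G$ have label attributes and let $m=\mu+1$. Let $c$ be a co-cluster of an optimal solution, with side sizes $a\le b$ and $(1-\pi_c)b>m$. Then*
$$\chi_cl_c\ge\tau b,\qquad\text{where }\tau=(1-\pi_c)^2\Big(\frac1{2m-1}-\rho\Big).$$
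*In particular, if $\tau>0$, then $b\le(l_c/a)^2/\tau$.*

*Proof.* By symmetry, let $|c_V|=b$. Since $w(c)>0$, we have $\chi_c>0$, so we may assume $\tau>0$. Let $T$ be the set of nodes of $c_V$ with a neighbor in $c_U$.

Delete nodes of $c_V\setminus T$ until $b'=\max\{|T|,m\}$ nodes remain on that side. The resulting pair $c'$ has feasible sides, the same edges as $c$, and $\chi_{c'}\ge\chi_cb/b'$. Optimality and Lemma 1 give
$$\chi_cl_c\ge w(c)\ge w(c')\ge(1-\pi_c)\,\chi_cl_c\,b/b'.$$
Hence $b'\ge(1-\pi_c)b>m$, and therefore $|T|\ge(1-\pi_c)b$.

Next, attach each node of $T$ to one neighbor in $c_U$. This forms disjoint stars, each with at least one leaf. If there are at least $m$ stars, divide them into groups of between $m$ and $2m-1$ stars, and make each group a pair. Otherwise, form one pair from $T$ and $m$ nodes of $c_U$ that include all the centers.

All new sides are feasible. A new pair with $t$ nodes in $V$ has at least $t$ edges and density at least $1/(2m-1)$. Optimality and Lemma 1 now give
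$$\chi_cl_c\ge w(c)\ge(1-\pi_c)\Big(\frac1{2m-1}-\rho\Big)|T|\ge\tau b.$$
The last claim follows from $\chi_cl_c\le l_c^2/a^2$. □

## 3 PROBLEM DEFINITION

Theorem 1 gives a necessary condition for a co-cluster to survive. To find the actual transition, we plant the co-clusters.

**Definition 4.** *(Planted network).* Fix an integer $K\ge2$ and a number $\theta\in[0,1)$. The network consists of $K$ disjoint pairs $B_i=(U_i,V_i)$ with $|U_i|=|V_i|=s$. Bipartite edges appear independently, with probability $p$ inside each $B_i$ and probability $\theta p$ otherwise. Put
$$d=ps,\qquad\beta=(1-\theta)\Big(1-\frac1K\Big),\qquad\Lambda=\beta p^2s=\frac{\beta d^2}{s}.$$

**From now on, $G$ is a planted network with $s\to\infty$, $p\to0$ and $d/\log s\to\infty$.** The parameter $\mu$ may depend on $s$. Logarithms are natural, and "whp" means with probability tending to one.

**Problem definition 1.** *(Recovery or shattering).* Determine when $\{B_1,\dots,B_K\}$ is the unique optimal solution of ABC, and how large the optimal co-clusters can be when it is not.

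The answer uses two functions of the minimum side size $m$:
$$\kappa^+(m)=\min\Big\{4,\frac{16}m\Big\},\qquad
\kappa^-(m)=\begin{cases}4,&m\le2,\\[2pt] (4m-3)^2/m^3,&m\ge3.\end{cases}$$
They agree for $m\le2$. The ratio $\kappa^+/\kappa^-$ always lies in $[1,(16/13)^2]$ and tends to $1$ as $m\to\infty$.

Table 1: Notations

| Notation | Description |
|---|---|
| $w(c)$, $\chi_c$ | score and excess density of a pair |
| $m$ | lower bound on the size of a feasible side |
| $s$, $d$ | side size and expected internal degree of $B_i$ |
| $\Lambda$ | asymptotically, twice the score of $B_i$ per node |
| $\kappa^+$, $\kappa^-$ | bounds on $\Lambda$ for recovery and for shattering |

**Overview of our proofs.** Section 4 bounds the scores of all pairs at once. Section 5 turns these bounds into node prices that certify the planted solution when $\Lambda$ exceeds $\kappa^+$. Section 6 shows that, below $\kappa^-$, any large co-cluster can be replaced by a better tiling of its own nodes.

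## 4 UPPER BOUNDS ON SCORES

Write $e(S,T)$ for the number of edges between $S\subseteq U$ and $T\subseteq V$. Let $\xi=(\log s/d)^{1/4}$, so that $\xi\to0$ and $\xi^2d/\log s\to\infty$.

**Lemma 2.** *Whp both of the following hold.*

*(i) The number of neighbors of any node in any planted side is within $\xi d$ of its mean.*

*(ii) For all $S$ and $T$, $\ |e(S,T)-\mathbb E\,e(S,T)|\le\xi d\,(|S|+|T|)$.*

*Proof.* By Bernstein's inequality, each of the $O(s)$ events in (i) fails with probability at most $2\exp(-\xi^2d/3)$. In (ii), put $v=|S|+|T|$. The variance is at most $Kdv$, so the failure probability is at most $2\exp(-\xi^2dv/(3K))$. There are at most $(2Ks)^v$ choices of $(S,T)$ for each $v$, and a union bound finishes the proof. □

On this event, all degrees are $O(d)$ and $|E|=\Theta(ds)$. Moreover,
$$\rho=(1-\beta+o(1))\,p,\qquad\pi_c=O(p)\ \text{ for all }c,\qquad w(B_i)=(1+o(1))\,\Lambda s.\tag{1}$$

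We first treat pairs with a small side.

**Lemma 3.** *For every $\alpha\in(0,1)$ there is $\eta>0$ such that whp every pair with $\min\{a,b\}\le\eta s$ satisfies*
$$l_c\le(2+\alpha)(a+b)\qquad\text{or}\qquad\frac{l_c^2}{ab}\le\alpha^2p^2s\,(a+b).$$

*Proof.* Fix $a$ and $b$, and put $h=ab/(a+b)\le\min\{a,b\}\le\eta s$. A violating pair has more than
$$l_0=\max\Big\{(2+\alpha)(a+b),\ \alpha p\sqrt{s\,ab\,(a+b)}\Big\}$$
edges. The second term gives $e\,abp/l_0\le(e/\alpha)\sqrt{h/s}$, which is less than $1$ for small $\eta$. The variable $l_c$ is stochastically dominated by $\mathrm{Bin}(ab,p)$. The Chernoff bound and the first term therefore give
$$\Pr[l_c\ge l_0]\le\Big(\frac{e\,abp}{l_0}\Big)^{l_0}\le\Big(\frac e\alpha\sqrt{\frac hs}\Big)^{(2+\alpha)(a+b)}.$$

There are $\binom{Ks}a\binom{Ks}b\le(eKs/h)^{a+b}$ pairs of these sizes. Thus the expected number of violating pairs is at most
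$$\big[C\,(h/s)^{\alpha/2}\big]^{a+b},\qquad C=eK(e/\alpha)^{2+\alpha}.$$
Choose $\eta$ so that the bracket is at most $1/2$. For $a+b\le\sqrt s$, the bracket is uniformly $o(1)$. The remaining sizes contribute at most $\sum_{v>\sqrt s}v2^{-v}$. Hence the sum over all sizes tends to zero. □

A large pair is described by its *profile* $x_i=|c_U\cap U_i|/s$, $y_i=|c_V\cap V_i|/s$. Put
$$\bar x=\sum_ix_i,\qquad\bar y=\sum_iy_i,\qquad\omega=\sum_ix_iy_i,\qquad\phi=\theta+(1-\theta)\frac{\omega}{\bar x\bar y}.$$
Since $\omega\le\bar x\bar y$, we have $\phi\le1$.

**Lemma 4.** *Fix $\eta>0$. On the event of Lemma 2, uniformly over pairs with $a,b\ge\eta s$,*
$$w(c)\le\chi_cl_c\le\Lambda s\,(\phi\,\omega+o(1)).$$

*Proof.* Lemma 2(ii) gives $l_c=ps^2(\theta\bar x\bar y+(1-\theta)\omega+o(1))$, so $\delta_c=p(\phi+o(1))$. By (1) and the identity $1-\beta-\theta=(1-\theta)/K$,
$$l_c-\rho ab=ps^2\Big[(1-\theta)\Big(\omega-\frac{\bar x\bar y}K\Big)+o(1)\Big]\le ps^2(\beta\omega+o(1)).$$
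The claim follows because $\chi_cl_c=\delta_c(l_c-\rho ab)$. □

## 5 EXACT RECOVERY

The idea is to divide the score of each planted co-cluster equally among its nodes, and to show that no other pair earns the total price of its nodes. This is weak duality for the set-packing formulation of ABC. Apart from the feasibility of the planted sides, the argument uses the attributes only through the minimum size of a feasible side.

**Theorem 2.** *Fix $\varepsilon>0$ and let $m=m(s)\ge1$ be an integer. Suppose that all planted sides are feasible and that every feasible side has at least $m$ nodes. If $\Lambda\ge(1+\varepsilon)\kappa^+(m)$, then whp $\{B_1,\dots,B_K\}$ is the unique optimal solution of ABC.*

*Proof.* Give each node of $B_i$ the price $w(B_i)/(2s)$. By (1), all prices are $(1+o(1))\Lambda/2$. Let $P(c)$ be the total price of the nodes of $c$, so that $P(B_i)=w(B_i)$. We show that whp
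$$w(c)<P(c)\quad\text{for every pair }c\notin\{B_1,\dots,B_K\}\text{ with }a,b\ge m.\tag{2}$$
Prices are positive, so (2) bounds the total score of any solution by $\sum_iw(B_i)$, with equality only for the planted solution.

**Case 1: a small side.** Apply Lemma 3 with a small constant $\alpha$, and let $\min\{a,b\}\le\eta s$.

Suppose first that $l_c\le(2+\alpha)(a+b)$. Since $l_c\le ab$ and $ab/(a+b)\ge m/2$, Lemma 1 gives
$$\frac{w(c)}{a+b}\le\min\Big\{2+\alpha,\ \frac{2(2+\alpha)^2}m\Big\}\le\Big(1+\frac\alpha2\Big)^2\frac{\kappa^+(m)}2\le\frac{(1+\alpha/2)^2}{1+\varepsilon}\cdot\frac\Lambda2.$$
In the other alternative of Lemma 3, $w(c)/(a+b)\le\alpha^2\Lambda/\beta$. Choose $\alpha$ so that both bounds are at most $(1-\alpha)\Lambda/2$. Then (2) holds.

**Case 2: close to a planted co-cluster.** Let $c$ arise from $B_i$ by deleting $r$ nodes and adding $t$ nodes, where $1\le j=r+t\le\gamma s$. The constant $\gamma\le1/2$ is chosen below, and the implied constants do not depend on it. Put
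$$\ell=\frac{l_c}{ps^2},\qquad z=\frac{ab}{s^2},\qquad D=\frac{d_c^Ud_c^V}{ps^2|E|}.$$
Then $w(c)=p^2s^2\,\Psi(\ell,z,D)$, where
$$\Psi(\ell,z,D)=\ell\Big(\frac\ell z-\frac\rho p\Big)-pD\Big(\frac\ell z-\frac\rho p\Big)^2.$$
At $B_i$ we have $\ell=1+o(1)$, $z=1$ and $D=O(1)$.

By Lemma 2(i), each deleted node has $d\pm\xi d$ neighbors in $B_i$, and each added node has $\theta d\pm\xi d$. Counting these neighbors determines $l_c-l_{B_i}$ up to the number of edges between changed nodes. By Lemma 2(ii), there are at most $pj^2+\xi dj$ such edges. Since all degrees are $O(d)$, passing from $B_i$ to $c$ changes the variables by
$$\Delta\ell=\frac{\theta t-r+O((\gamma+\xi)j)}s,\qquad\Delta z=\frac{t-r+O(\gamma j)}s,\qquad\Delta D=O\Big(\frac js\Big).$$

On the segment between the two points, the partial derivatives of $\Psi$ are $1+\beta$, $-1$ and $0$, each up to an error $O(\gamma)+o(1)$. The mean value theorem gives
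$$w(c)-w(B_i)=p^2s\,\big[-\beta r+((1+\beta)\theta-1)\,t+(O(\gamma)+o(1))j\big].$$
Here $(1+\beta)\theta\le(2-\theta)\theta\le1$. Also, $P(c)-P(B_i)=\frac12\beta p^2s\,(t-r+o(j))$. Therefore
$$w(c)-P(c)\le p^2s\,j\,\Big[-\frac\beta2+O(\gamma)+o(1)\Big],$$
which is negative for a small enough constant $\gamma$.

**Case 3: all other pairs.** Their profiles lie in the compact set $Q$ of vectors in $[0,1]^{2K}$ with $\bar x,\bar y\ge\eta$ and $\ell_1$-distance at least $\gamma$ from the profile of every $B_i$. We have
$$\phi\,\omega\le\omega\le(\bar x+\bar y)/2.$$
Equality in the second step forces $x_i=y_i\in\{0,1\}$ for all $i$. Equality in the first step then forces $\omega=\bar x\bar y$, so exactly one $i$ has $x_i=y_i=1$. That is the profile of $B_i$, which is not in $Q$.

By compactness, $(\bar x+\bar y)/2-\phi\omega$ is at least a positive constant on $Q$. Since $P(c)=(1+o(1))\Lambda s(\bar x+\bar y)/2$, Lemma 4 gives (2). □

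**Remark 1.** A planted co-cluster has $\chi_cl_c/b=(1+o(1))\Lambda$. So Theorem 2 shows that the constant $\tau$ in Theorem 1 is best possible up to a factor $4$ for $\mu=0$, and up to a factor $32$ for every fixed $\mu$.

## 6 SHATTERING

We now construct the competing solutions. The nodes of an optimal co-cluster depend on the random edges, so we need a good tiling of *every* large subset of a planted co-cluster. This requires a failure probability far below $4^{-s}$. We obtain it from the minimal-fragment argument of Park and Pham [15], applied to a spread distribution as in [9]. The proof of Lemma 5 is their argument, included for completeness.

**Lemma 5.** *Let $H$ be a random $L$-element subset of a finite set $\Omega$, with support $\mathcal H$, such that $\Pr[F\subseteq H]\le\sigma^{|F|}$ for all $F\subseteq\Omega$. Let $R$ contain each element of $\Omega$ independently with probability $p$, where $\sigma\le p<1$. For $u>0$, the probability that $|H\setminus R|\ge u$ for all $H\in\mathcal H$ is at most $2^L(\sigma/p)^u$.*

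*Proof.* Call such an $R$ bad. Given $R$ and $H\in\mathcal H$, choose $H'\in\mathcal H$ with $H'\subseteq R\cup H$ that minimizes $|H'\setminus R|$. Call $F=H'\setminus R$ a fragment of $R$. Every $H$ contains a fragment, so the sum of $\sigma^{|F|}$ over the distinct fragments of $R$ is at least $1$. Writing $\nu$ for the law of $R$, we get
$$\Pr[R\text{ is bad}]\le\sum_{R\text{ bad}}\ \sum_F\nu(R)\,\sigma^{|F|}\le\sum_{R\text{ bad}}\ \sum_F\nu(R\cup F)\,(\sigma/p)^u.$$

Each set $Z=R\cup F$ contains a member of $\mathcal H$. Fix one such member $H_Z$, depending only on $Z$. Then $H_Z\setminus R\subseteq F$, and minimality forces equality. So $F\subseteq H_Z$ and $R=Z\setminus F$. Each $Z$ therefore occurs at most $2^L$ times in the double sum. □

**Lemma 6.** *Suppose that $m=o(s)$ and $\Lambda m=\Theta(1)$. Fix $\varepsilon,\eta\in(0,1)$. Whp, for all $i$ and all $S\subseteq U_i$, $T\subseteq V_i$ with $|S|=|T|=N\ge\eta s$, there are disjoint pairs inside $(S,T)$, with all sides of size at least $m$, whose total score is at least $(1-\varepsilon)\kappa^-(m)N$.*

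*Proof.* By passing to subsequences, we may assume that $m$ is constant or tends to infinity. Note that $p=\Theta(1/\sqrt{sm})$. Fix $S$ and $T$. All estimates below are uniform in this choice.

**A random template.** Let $J$ be a bipartite graph with $n_J$ nodes on each side, let $k\ge1$, and put $g=\lfloor N/(n_Jk)\rfloor$. For each node of $J$, reserve its own class of $gk$ nodes in $S$ or $T$, according to its side.

Split every class uniformly at random into $g$ numbered groups of size $k$. For each edge of $J$ and each number in $\{1,\dots,g\}$, join the two corresponding groups by a uniformly random perfect matching. All choices are independent. We call the groups with a common number, together with their matchings, a *lift* of $J$. The union $H$ of all the matchings has $L=|E(J)|\,gk$ edges.

Let $t\ge2$ be a large constant, and let $J_t$ be the disjoint union of $K_{2,t}$ and $K_{t,2}$. We choose $J$, $k$ and a family of pairs, called *tiles*, as follows.

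- **(A) $m\le2$.** Take $J=J_t$ and $k=1$. The tiles are the $2g$ components of $H$.
- **(B) $m\ge3$ constant.** Obtain $J$ from $K_{3,3}$ by adding $m-3$ nodes to each side, each joined to two of the original nodes. It has $4m-3$ edges. Take $k=1$. The tiles are the $g$ lifts.
- **(C) $m\to\infty$.** Take $J=J_t$ and $k=\lceil m/(t+2)\rceil$. The tiles are the $g$ lifts.

In each case, all tiles have sides of size at least $m$. Also $k=\Theta(m)$, $g=\Theta(s/m)\to\infty$ and $L=\Theta(s)$. Let $A$ be the sum of $ab$ over the tiles. In the three cases, $L^2/A$ equals
$$4tg,\qquad\frac{(4m-3)^2g}{m^2},\qquad\frac{16t^2g}{(t+2)^2},$$
and $g$ is asymptotic to $N/(t+2)$, $N/m$ and $N/m$, respectively. For large enough $t$ and $s$, therefore,
$$L^2/A\ge(1-\varepsilon/4)\,\kappa^-(m)N.\tag{3}$$

**The template is sparse.** There is a constant $\zeta>0$ such that every connected subgraph of $H$ with $v$ nodes and $f\ge1$ edges satisfies
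$$v-1\ge(1+\zeta)f/2.\tag{4}$$

In cases (A) and (C), every edge joins a *hub* of degree $t$ to a *leaf* of degree $2$. Suppose the subgraph has $v_1$ hubs and $v_2$ leaves. If $v_1=1$, then $v-1=f$. Otherwise $v-1\ge v_2+v_1/2\ge f/2+f/(2t)$. So $\zeta=1/t$ works.

In case (B), we have $f\le2v-3$. Indeed, this bound holds in $K_{3,3}$ for any two or more nodes, and each added node contributes at most two edges. A connected subgraph with only one original node is a star, which also satisfies the bound. Since $f\le4m$, the value $\zeta=1/(4m)$ works.

**The template is spread.** Let $F\subseteq S\times T$ have $f$ edges, $v\le2f$ non-isolated nodes and $r$ nontrivial components. Suppose that $\Pr[F\subseteq H]>0$. By (4), $v-r\ge(1+\zeta)f/2$.

If $F\subseteq H$, each component lies in one lift, and there are $g^r$ ways to choose the lift numbers. We use the inequality $n(n-1)\cdots(n-j+1)\ge(n/e)^j$ for $j\le n$. It shows that all $v$ nodes receive their chosen numbers with probability at most $(e/g)^v$. Given the groups, it shows that the matchings contain $F$ with probability at most $(e/k)^f$. Hence
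$$\Pr[F\subseteq H]\le e^{v+f}g^{-(v-r)}k^{-f}\le\sigma^f,\qquad\sigma=\frac{e^3g^{-\zeta/2}}{k\sqrt g}.$$
Since $k\sqrt g=\Theta(\sqrt{sm})$, we have $\sigma/p\to0$.

**Embedding the template.** Apply Lemma 5 with $\Omega=S\times T$ and $u=\varepsilon L/8$. The failure probability $2^L(\sigma/p)^{\varepsilon L/8}$ is eventually below $e^{-Cs}$ for every constant $C$. There are at most $K4^s$ choices of $(i,S,T)$. So whp, for every choice, $G$ contains at least $(1-\varepsilon/8)L$ edges of some template $H$.

Let $l'_c$ count the edges of $H\cap E$ in the tile $c$. Keep the tiles with $l'_c/(ab)>\rho$. For these, $\chi_cl_c\ge(l'_c)^2/(ab)-\rho l'_c$, and for the others this expression is not positive. By Lemma 1, (1) and the Cauchy–Schwarz inequality, the kept tiles have total score at least
$$(1-O(p))\Big[(1-\varepsilon/8)^2\frac{L^2}A-\rho L\Big].$$
Finally, $\rho L=O(pN)=o(N/m)$, while $\kappa^-(m)=\Theta(1/m)$. The claim follows from (3). □

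**Theorem 3.** *Fix $\varepsilon\in(0,1)$, give the planted network any label attributes, and let $m=\mu+1$. If $\Lambda\le(1-\varepsilon)\kappa^-(m)$, then whp every co-cluster of every optimal solution of ABC has a side with at most $33m$ nodes.*

*Proof.* We have $\Lambda m\le16$, so $pm\le16/(\beta d)\to0$ and $m=o(s)$. By passing to subsequences, assume that $\Lambda m$ either tends to zero or is bounded away from zero.

Suppose that an optimal solution has a co-cluster $c$ with side sizes $33m<a\le b$. By Theorem 1 and (1),
$$\chi_cl_c\ge(1-o(1))\,\frac b{2m}.\tag{5}$$
Apply Lemma 3 with a small constant $\alpha$, obtaining $\eta$.

**Case 1: $a\le\eta s$.** Lemma 3 and the bound $p^2s\le16/(\beta m)$ give
$$\chi_cl_c\le\frac{l_c^2}{ab}\le\frac bm\,\max\Big\{\frac{4(2+\alpha)^2}{33},\ \frac{32\alpha^2}\beta\Big\}.$$
Since $16/33<1/2$, this contradicts (5) for small $\alpha$.

**Case 2: $a>\eta s$.** Lemma 4 and (5) give $\Lambda m\,(\omega+o(1))\ge\eta/3$. As $\omega\le K$, this is impossible if $\Lambda m\to0$. Otherwise $\Lambda m=\Theta(1)$, and the bound $\Lambda m\le16$ gives $\omega\ge\eta/49$.

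Put $\eta'=\varepsilon\eta/(200K)$, so that $K\eta'\le\varepsilon\omega/4$. For each $i$ with $\min\{x_i,y_i\}\ge\eta'$, choose $s\min\{x_i,y_i\}$ nodes from each of $c_U\cap U_i$ and $c_V\cap V_i$. Tile them by Lemma 6, with parameters $\varepsilon/4$ and $\eta'$.

Each side of a tile has at least $m$ nodes and lies within a side of $c$, so it is feasible. Since $\min\{x_i,y_i\}\ge x_iy_i$, the tiles have total score at least
$$(1-\varepsilon/4)\,\kappa^-(m)\,s\,(\omega-K\eta')\ge(1-\varepsilon/2)\,\kappa^-(m)\,s\,\omega.$$
On the other hand, Lemma 4 gives $w(c)\le(1-\varepsilon)\kappa^-(m)\,s\,(\omega+o(1))$. Replacing $c$ by the tiles increases EBMD, a contradiction. □

**Summary.** With the true labels or with a single label, and with $\mu<s$, Theorems 2 and 3 both apply with $m=\mu+1$. The critical degree is $(2+o(1))\sqrt{s/\beta}$ for $\mu\le1$, and $(4+o(1))\sqrt{s/(\beta\mu)}$ when $\mu\to\infty$. In particular, when $d=o(\sqrt s)$, recovery requires raising $\mu$ to about $16s/(\beta d^2)$. This holds even for $\theta=0$, when no edge joins different planted co-clusters.

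## 7 CASE STUDY

We compare two choices of attributes on the same planted network. The first reveals the planted co-clusters completely, and the second is independent of them. The result covers $\mu=5$, the value used for location-based networks in [12].

**Theorem 4.** *Fix $\mu\ge4$.*

*(a) Let two nodes of the same side be similar exactly when they lie in the same planted co-cluster. If $d=o(\sqrt s)$, then whp every co-cluster of every optimal solution has a side with at most $33(\mu+1)$ nodes.*

*(b) Let every two nodes of the same side be similar independently with probability $q=2\log s/s$, regardless of their co-clusters. Then whp the planted solution is the unique optimum, throughout the range $\log s\ll d\ll s$.*

*Proof.* Part (a) is Theorem 3 with $\Lambda\to0$.

For (b), the similarity graph on each planted side is the binomial random graph $G(s,q)$. It is classical that, for this $q$, it is whp connected with minimum degree at least $\mu$. So the planted sides are feasible.

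A feasible side with $v$ nodes spans at least $2v$ similarity edges. The expected number of such subsets of $U$, or of $V$, is at most
$$\binom{Ks}v\binom{\binom v2}{2v}q^{2v}\le\Big[\frac{e^3Kv\log^2s}{4s}\Big]^v.$$
The bracket is less than $1/2$ for $v\le s/(11K\log^2s)$, and it is uniformly $o(1)$ for $v\le\sqrt s$. So the sum over this range tends to zero, and whp every feasible side has at least $m=\lceil s/(11K\log^2s)\rceil$ nodes.

Now $\Lambda m\ge\beta d^2/(11K\log^2s)\to\infty$, and Theorem 2 applies. □

In this model, the similarity constraint helps by forbidding small sides. The true labels allow every small subset of a planted side with at least $\mu+1$ nodes, whereas a sparse random graph allows no small subset at all.

## 8 RELATED WORK

Fortunato and Barthélemy [8] identified the resolution limit. For objectives with a resolution parameter, Lancichinetti and Fortunato [14] showed that avoiding merges can cause large groups to split, and Krings and Blondel [13] gave upper bounds on community size. Theorem 1 is a bound in that spirit for EBMD, which has no such parameter.

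The closest work concerns density-weighted modularity. Chen, Nguyen and Szymanski [5] introduced it together with a penalty against splitting. Chen, Singh and Bassler [6] defined the excess version that EBMD extends, and dropped the penalty. They noted that density weights can produce communities that are too small, so the qualitative tendency was known. Botta and del Genio [4] found in simulations that the penalized version agrees with the one-community prediction on random graphs, apart from the sparsest instances. Generalized density weights have been analyzed on clique-merging benchmarks [11], recently also for bipartite networks [10]. We know of no earlier recovery threshold for the global optimum of any of these objectives.

For classical modularity with a given number of communities, consistency at degree $\gg\log n$ is known under conditions on the block model [3, 18]. Our results leave the number of co-clusters free, as ABC does. In attributed block models, informative attributes lower the information-theoretic threshold for exact recovery [7]. Theorem 4 shows that the ABC optimum can move in the opposite direction.

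Among the tools, node prices are the standard dual variables of column generation for clustering objectives; see, for example, [17]. Almost-perfect tilings of random graphs by a fixed graph go back to Ruciński [16] and Alon and Yuster [1], and cases (A) and (B) of Lemma 6 are of that type. Case (C) needs growing tiles, for which we use the methods of [9, 15].

## 9 CONCLUSION

We asked when an optimal ABC solution keeps a sparse co-cluster whole. For a fixed number of equal planted co-clusters with their true labels and $\log s\ll d\ll s$, the required degree has order $\sqrt{s/(\mu+1)}$. We found the exact constant for $\mu\le1$ and for $\mu\to\infty$. We also showed that, for fixed $\mu\ge4$, random attributes remove this barrier.

For fixed $\mu\ge2$, we have bounded the constant but not determined it. Planted co-clusters of unequal sizes, or a growing number of them, are not covered by Theorems 2–4.
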